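# Optimal inference on volatility from high-frequency order prices with serially dependent one-sided noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Itô semimartingale is observed at $n$ times with non-negative errors, as in the stochastic boundary model for limit order prices. The errors are stationary with $\beta$-mixing coefficients at most $b_k$. Under a mild decay condition on $(b_k)$, we prove that the minimax rate for the integrated volatility is the solution $\rho_n$ of $n\rho^4\sum_k k^{-2}(\rho+b_k)^{-1}=1$. For a spot volatility of regularity $\alpha$ it is $\rho_n^{2\alpha/(2\alpha+1)}$. Hence one-sided noise improves on the classical rate $n^{-1/4}$ if and only if $\sum_k 1/(k^2b_k)=\infty$, and even geometric mixing does not preserve the rate $n^{-1/3}$ known for independent errors. One estimator attains all these rates without knowledge of $(b_k)$. We also prove feasible stable central limit theorems which need no noise-dependent bias correction.

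**Keywords:** absolute regularity, adaptive estimation, clustering of extremes, limit order book, minimax rate, nonparametric boundary model

## 1. Introduction

High-frequency prices are commonly modelled as a semimartingale, the efficient log-price, observed with additive microstructure noise. Under regular noise, such as Gaussian noise, $n$ observations determine the integrated volatility at the rate $n^{-1/4}$ and no faster [10]. Order prices suggest a different model. Ask quotes lie above the efficient price, so the errors are non-negative and the efficient price is a boundary of the data.

Bibinger, Jirak and Reiß [6] showed that block-wise minima then achieve the optimal rate $n^{-1/3}$. Bibinger [3] constructed spot volatility estimators with stable central limit theorems, at rates close to $n^{-1/6}$ for a semimartingale volatility. Jump tests were developed in [5], and other behaviour of the error distribution at zero is considered in [4]. The faster rates are a main reason for using this model.

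All of these works assume independent errors. Empirical microstructure noise is serially dependent, with slowly decaying autocorrelations [11]. For regular noise, weak dependence changes the asymptotic variance but not the rate [1, 8, 12, 16]. For one-sided noise, [3] identifies weak dependence as an open problem requiring new ideas, and we know of no subsequent result on it. Related work on extremes of dependent data, such as [7], recovers the independent case by imposing a no-clustering condition in addition to mixing.

We determine how much of the advantage of one-sided noise survives under mixing alone. If the mixing coefficients are bounded by $b=(b_k)$, the minimax rate for the integrated volatility is the unique positive solution $\rho_n=\rho_n(b)$ of

$$n\rho^4 I(\rho)=1,\qquad I(\rho)=\sum_{k=1}^\infty\frac1{k^2(\rho+b_k)}.\tag{1}$$

The table gives some examples.

| Order of $b_k$ | Minimax rate $\rho_n$ |
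|---|---|
| $0$ for large $k$ | $n^{-1/3}$ |
| $e^{-ck}$ | $(\log n/n)^{1/3}$ |
| $k^{-\nu}$, $\nu>1$ | $n^{-\nu/(3\nu+1)}$ |
| $1/k$ | $(n\log n)^{-1/4}$ |
| $(\log k)/k$ | $(n\log\log n)^{-1/4}$ |
| $(\log k)^2/k$ | $n^{-1/4}$ |

The heuristic behind (1) is as follows. Errors of size $y$ make up a fraction of order $y$ of the sample. They may therefore arrive in runs of length $\ell$ whenever $b_\ell\ge y$. Such a run may carry no more information on the boundary than a single error, namely $y^{-2}$. Summing over dyadic sizes $y\ge\rho$ gives the information $I(\rho)$ per observation. Equation (1) says that the $n\rho^2$ observations in a block of length $\rho^2$ locate the boundary with precision $\rho$, which is also the size of its movement over the block.

Near the threshold $b_k\approx1/k$, errors of many sizes contribute comparable information, and block-wise minima no longer suffice. We introduce a multiscale minimum. Its analysis rests on the near-orthogonality of minima taken over very different scales. For the lower bound we construct, for each $b$, a noise process with standard exponential marginals which realizes the clustering just described.

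Several ingredients are borrowed. The first-order autocovariance correction is due to Zhou [22], nonlinear block statistics for prices were studied in [19], and truncation against jumps goes back to [17]. Cantor-like index sets were used for mixing sequences in [18], and iterated robust averaging resembles the remedian [21]. The lower bound takes from [6] the device of revealing the efficient price at selected times and comparing the bridges in between. Long sojourns in rare states are a known way to test mixing conditions [9]. Our data-driven procedure includes a step in the spirit of Lepski [15].

Section 2 introduces the model and Section 3 the estimators. Section 4 states the minimax and central limit theorems, and Section 5 treats unknown dependence. Section 6 contains the proofs.

## 2. Model with dependent one-sided noise and assumptions

On a space with filtration $(\mathcal F^X_t)$ and Brownian motion $W$, the efficient log-price is

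$$X_t=X^c_t+J_t,\qquad X^c_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad J_t=\sum_{s\le t}\Delta J_s .$$

The processes $a$ and $\sigma$ are progressively measurable and $J$ is adapted. We observe

$$Y_i=X_{i/n}+\epsilon_i,\qquad i=1,\dots,n.$$

Fix constants $C_X\ge2$, $\alpha\in(0,1]$, $r\in[0,1)$ and $\eta\in(0,1/2]$.

**Assumption 1.** We have $|a_t|\le C_X$ and $0<\sigma_t\le C_X$. For $s<t$, with the sum running over jump times,

$$\mathbb E(\sigma_t-\sigma_s)^2\le C_X(t-s)^{2\alpha},\qquad \mathbb E\sum_{s<v\le t}\big(|\Delta J_v|^r\wedge1\big)\le C_X(t-s).$$

This allows leverage, volatility jumps and rough volatility.

**Assumption 2.** We have $\epsilon_i\ge0$ and $\mathbb P(\epsilon_i\le x)\ge\eta x$ for $0\le x\le1$.

The distributions considered in [3, 5, 6] satisfy this for some $\eta>0$. No moments are required.

For a $\sigma$-field $\mathcal G$ and a random element $\xi$ of a Polish space, let

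$$\beta(\mathcal G,\xi)=\mathbb E\sup_B|\mathbb P(\xi\in B\mid\mathcal G)-\mathbb P(\xi\in B)|.$$

**Assumption 3.** The sequence $\chi_i=(\epsilon_i,W_{i/n}-W_{(i-1)/n})$, $i\ge1$, is strictly stationary. There is a filtration $\mathcal F_t\supset\mathcal F^X_t$ for which $W$ is a Brownian motion, $\epsilon_i$ is $\mathcal F_{i/n}$-measurable, and

$$\beta\big(\mathcal F_{i/n},(\chi_j)_{j\ge i+k}\big)\le b_k,\qquad i\ge0,\ k\ge1.$$

For noise independent of $\mathcal F^X$, this is the usual $\beta$-mixing condition. The assumption also admits endogenous errors which depend on recent increments of $W$, in the spirit of [14]. The noise and the filtration may depend on $n$.

Fix $A\ge1$ and $\lambda\in(1/2,1)$. Let $\mathcal B$ be the set of non-increasing sequences in $[0,1]$ with

$$b_j\le A\,(k/j)^\lambda\,b_k\qquad\text{for all }j\ge k\ge1.\tag{2}$$

All examples in the table satisfy (2) for a suitable $A$. We write $\mathcal P_n(b)$ for the set of models satisfying Assumptions 1–3.

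## 3. Construction of volatility estimators

### 3.1. Estimators based on block statistics

A *location statistic* is a function $T:\mathbb R^k\to\mathbb R$ which is non-decreasing in each coordinate and satisfies $T(y_1+c,\dots,y_k+c)=T(y)+c$. The minimum is an example. Every location statistic satisfies

$$\min_iz_i\le T(y+z)-T(y)\le\max_iz_i.\tag{3}$$

Fix $\mu$ and $p\ge6$ with

$$\tfrac12<\mu<\lambda\wedge(1-r/2),\qquad \mu(1-2/p)>\tfrac12.\tag{4}$$

For a block length $h$ with $nh\in\mathbb N$ and $nh\ge2k$, set

$$m_j=T(Y_{jnh-k+1},\dots,Y_{jnh}),\qquad D_j=m_j-m_{j-1}.$$

A bar denotes clipping to $[-u,u]$, where $u=h^{1/2-\mu/p}$. With $Z_j=\bar D_j(\bar D_j+2\bar D_{j-1})$, the estimators are

$$\widehat{IV}=\sum_{j=3}^{\lfloor1/h\rfloor}Z_j,\qquad \hat\sigma^2_\tau=\frac1{Kh}\sum_{j=\lfloor\tau/h\rfloor-K+1}^{\lfloor\tau/h\rfloor}Z_j.\tag{5}$$

The error $m_j-X_{jh}$ has an unknown mean and variance. To leading order, its mean cancels in $D_j$ and its variance cancels between the two terms of $Z_j$.

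### 3.2. The multiscale minimum

Define

$$x(j)=\min_{\ell\in\mathbb N}\Big(\frac\ell j+b_\ell\Big),\qquad w_i^*=2^{-i}\,x(2^i)^{-2}.$$

The function $x(j)$ is non-increasing and $jx(j)$ is non-decreasing. Lemma 5 below shows that the minimum of $j$ errors is at most of order $x(j)$. Thus $w_i^*$ is the natural inverse-variance weight for minima over $2^i$ observations.

Let $g_i=\lfloor2^i/(i+1)^2\rfloor$ and

$$\mathcal A_0=\{1\},\qquad \mathcal A_{i+1}=\mathcal A_i\cup(\mathcal A_i+\max\mathcal A_i+g_i).$$

Then $\mathcal A_d$ has $2^d$ elements and lies in $\{1,\dots,2^{d+1}\}$. For $i\le d$ it consists of $2^{d-i}$ translates of $\mathcal A_i$, called *$i$-cells*. For $i\ge2$, these cells are separated by gaps of length at least $g_i$.

Write $d'=d-\lceil\sqrt d\,\rceil$ and $d''=(d')'$. Let $\operatorname{trim}$ denote the mean of a list after one largest and one smallest entry are deleted. Fix a large constant $d_0$, specified in Section 6.2, and positive weights $w=(w_i)$. For data on $\mathcal A_d$, let $\bar M_i$ be the mean of the minima over the $i$-cells. Set $S_d=0$ and $\bar w_d=0$ for $d<d_0$, and otherwise

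$$S_d=\operatorname{trim}\{S_{d''}\text{ on the }d''\text{-cells}\}+\sum_{d'<i\le d}w_i\bar M_i,\qquad \bar w_d=\bar w_{d''}+\sum_{d'<i\le d}w_i .$$

This recursion skips every second range of scales, and the recursion started at $d'$ collects the skipped ranges. The *multiscale minimum* is

$$T_{d,w}=\frac{S_d+\operatorname{trim}\{S_{d'}\text{ on the }d'\text{-cells}\}}{\bar w_d+\bar w_{d'}}.\tag{6}$$

It is a location statistic on $k=2^{d+1}$ observations. We write $h_d=2^{d+2}/n$, and let $d_n$ be the smallest integer with $2^{d_n}\ge8n\rho_n^2$. Then $h_{d_n}$ is of order $\rho_n^2$.

## 4. Asymptotic results

We treat two targets $\theta$ together.

- **(I)** $\theta=\int_0^1\sigma_t^2\,dt$, with $\alpha\ge1/2$. Here $\kappa=1/2$ and $\hat\theta=\widehat{IV}$.
- **(S)** $\theta=\sigma_\tau^2$ for a fixed $\tau\in(0,1]$, with $\alpha\in(0,1]$. Here $\kappa=\alpha/(2\alpha+1)$ and $\hat\theta=\hat\sigma_\tau^2$ with $K=\lceil h^{-2\kappa}\rceil$.

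**Theorem 1 (Minimax rates).** *There are constants $c,C,n_0>0$ such that the following holds for all $n\ge n_0$ and all $b\in\mathcal B$.*

*(a) With $T=T_{d_n,w^*}$ and $h=h_{d_n}$,*

$$\sup_{\mathcal P_n(b)}\mathbb E|\hat\theta-\theta|\le C\rho_n^{2\kappa}.$$

*(b) Every estimator $\check\theta$ satisfies*

$$\sup_{\mathcal P_n(b)}\mathbb P\big(|\check\theta-\theta|\ge c\rho_n^{2\kappa}\big)\ge\tfrac13.$$

*Part (b) holds already for a known noise law with standard exponential marginals, noise independent of $X$, no drift or jumps, and deterministic volatility, which is constant in case (I).*

**Corollary 2.** *For fixed $b\in\mathcal B$, the minimax rate for the integrated volatility is $o(n^{-1/4})$ if and only if*

$$\sum_{k=1}^\infty\frac1{k^2b_k}=\infty,$$

*where $1/0=\infty$. It is $O(n^{-1/3})$ if and only if $b_k=0$ for some $k$.*

Indeed, as $\rho\downarrow0$ we have $I(\rho)\uparrow\sum_k1/(k^2b_k)$ and $\rho I(\rho)\to\sum_{k:b_k=0}k^{-2}$, so both claims follow from (1). The threshold differs from summability of the mixing coefficients, as the examples $1/k$ and $(\log k)/k$ show.

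**Theorem 3 (Feasible stable central limit theorems).** *Fix $X$ and $b\in\mathcal B$, and grant Assumptions 1–3. Take $T=T_{d_n,w^*}$ and any $h\to0$ with $nh\in\mathbb N$ and $h/\rho_n^2\to\infty$. If $\alpha\ge1/2$, then, stably with respect to $\mathcal F^X$,*

$$h^{-1/2}\Big(\widehat{IV}-\int_0^1\sigma_t^2\,dt\Big)\xrightarrow{st}\mathcal N\Big(0,\,6\int_0^1\sigma_t^4\,dt\Big),\qquad \frac1{3h}\sum_j\bar D_j^4\xrightarrow{\mathbb P}\int_0^1\sigma_t^4\,dt.$$

*For any $\alpha\in(0,1]$, if $K\to\infty$ and $K^{1+2\alpha}h^{2\alpha}\to0$, then*

$$K^{1/2}(\hat\sigma_\tau^2-\sigma_\tau^2)\xrightarrow{st}\mathcal N(0,6\sigma_\tau^4).$$

This gives confidence intervals at the optimal rates up to an arbitrarily slowly growing factor. In [3], the central limit theorem is centred at $\Psi_n(\sigma_\tau^2)$, where $\Psi_n$ depends on the noise law and is approximated by simulation. No such function is needed here.

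**Remark 1.** If (2) holds with an exponent larger than one, Theorems 1(a) and 3 remain true with the ordinary minimum of $2^{d_n+1}$ observations as $T$; see the end of Section 6.2. This covers the first three rows of the table. If $\rho_n^2\sqrt n\log n=O(1)$, which also covers these rows, the noise law in Theorem 1(b) can be chosen independently of $n$; see the end of Section 6.4.

Theorem 1 concerns the worst case, and particular noise processes may allow faster rates. We do not treat upper bounds without (2), and we have not optimized constants or studied finite-sample performance.

## 5. Data-driven implementation

The depth $d_n$ and the weights $w^*$ depend on $b$. We now choose them from the data. Set

$$\phi_h(y)=h^{-p/2}(|y|\wedge u)^p,$$

so that $0\le\phi_h\le h^{-\mu}$. Let $\delta=\big(\lambda\wedge(1-r/2)-\mu\big)/20$ and $Q=\lceil8/\delta\rceil$.

Let $\mathcal W_n$ consist of all sequences $w_i=2^{Qf(\lfloor i/Q\rfloor)}$, $0\le i\le\log_2n$, where $f(0)=0$ and $f$ has increments in $\{-1,0,1\}$. Then $|\mathcal W_n|\le n^{\delta/4}$. The sequence $\log_2w_i^*$ starts in $[-2,0]$ and has increments in $[-1,1]$. Hence, for every $b$, some element of $\mathcal W_n$ agrees with $w^*$ up to the factor $2^{2Q+2}$.

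The procedure has three steps.

1. For a pair $(d,w)$ with $w\in\mathcal W_n$, compute the $D_j$ with $T=T_{d,w}$ and $h=h_d$. *Accept* the pair if the mean $\hat\Theta$ of $\phi_h(D_j)$ over $2\le j\le n^{-\delta}/h$ is at most a constant $L_0$.

2. For $l=0,\dots,\bar l$, where $\bar l=\lceil1/(5\delta)\rceil+1$, let
$$d^{(l)}=\lceil\log_2(16\sqrt n)\rceil-l\lceil\delta\log_2n\rceil.$$
Let $\hat\theta_l$ be the estimator $\hat\theta$ from an accepted pair with the smallest $d\in[d^{(l)},d^{(0)}]$. Break ties by a fixed order, and set $\hat\theta_l=0$ if there is no such pair.

3. Put $\tilde\theta_0=\hat\theta_0$. Let $\tilde\theta_{l+1}$ be the point closest to $\hat\theta_{l+1}$ within distance $h_{d^{(l)}}^\kappa\log n$ of $\tilde\theta_l$. Return $\tilde\theta=\tilde\theta_{\bar l}$.

**Theorem 4 (Adaptation without loss).** *If $L_0$ is a sufficiently large constant, then in both cases (I) and (S)*

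$$\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_{b\in\mathcal B}\ \sup_{\mathcal P_n(b)}\ \mathbb P\big(|\tilde\theta-\theta|>L\rho_n(b)^{2\kappa}\big)=0.$$

The procedure uses the fixed constants of Section 2, but neither $b$ nor the noise law.

## 6. Proofs

The constants in $\lesssim$ and $\asymp$, and the thresholds in "for large $n$", depend only on the fixed constants. They do not depend on $b\in\mathcal B$ or on the model. We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$ and use two classical tools.

*Berbee's lemma* ([2]; [20, Lemma 5.1]). Let $U$ be uniform and independent of $\mathcal G\vee\sigma(\xi)$. There is a $\mathcal G\vee\sigma(\xi,U)$-measurable $\xi^*$ which has the law of $\xi$, is independent of $\mathcal G$, and satisfies $\mathbb P(\xi^*\ne\xi)=\beta(\mathcal G,\xi)$.

*Rosenthal's inequality.* For centred i.i.d. variables and $p\ge4$,

$$\Big\|N^{-1/2}\sum_{g=1}^N\zeta_g\Big\|_p\le C_p\big(\|\zeta_1\|_2+N^{-1/4}\|\zeta_1\|_p\big).\tag{7}$$

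### 6.1. Local minima and the rate equation

**Lemma 5.** *There is a constant $j_0$ such that, for $\nu\in\mathbb N$ and any set $\mathcal A$ of $j\ge4\nu j_0$ indices,*

$$\mathbb P\Big(\min_{i\in\mathcal A}\epsilon_i>8\nu x(j)/\eta\Big)\le(2/3)^\nu+3b_{\lceil j/(4\nu)\rceil}.$$

*Proof.* Suppose that events $E_1,E_2,\dots$ depend on successive groups of errors at distance at least $\ell$, and that $\mathbb P(E_i)\le1-\pi$. Then $P_i=\mathbb P(E_1\cap\dots\cap E_i)$ satisfies $P_{i+1}\le(1-\pi)P_i+b_\ell$. Hence

$$P_i\le(1-\pi)^i+b_\ell/\pi.\tag{8}$$

Since $b_\ell\le A\ell^{-\lambda}$, we can choose $j_0$ with $2x(j_0)\le\eta$ for all $b\in\mathcal B$. Put $j'=\lceil j/(4\nu)\rceil$ and let $\ell$ attain the minimum in $x(j')$. Any $j'$ indices contain at least $j'/\ell$ indices at mutual distance at least $\ell$. By Assumption 2 and (8) with $\pi=2x(j')$, the minimum over $j'$ indices exceeds $2x(j')/\eta$ with probability at most $e^{-2}+1/2<2/3$.

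Now form $2\nu$ successive groups of $j'$ elements of $\mathcal A$. Apply (8) to every second group with $\pi=1/3$, and use $x(j')\le4\nu x(j)$. ∎

The next lemma gives the near-orthogonality between scales.

**Lemma 6.** *Let $(\zeta_g,M_g)$, $g=1,\dots,N$, be independent pairs, $N\ge2$. Suppose that $\mathbb E\zeta_g=0$, $\|\zeta_g\|_4\le z$, and that the $M_g$ are non-negative and bounded. If $M_{(2)}$ is the second smallest $M_g$, then*

$$\Big|\operatorname{Cov}\Big(\sum_g\zeta_g,\ \min_gM_g\Big)\Big|\le zN^{1/4}\|M_{(2)}\|_2.$$

*Proof.* By independence, the covariance equals

$$\mathbb E\sum_g\zeta_g\Big(\min_lM_l-\min_{l\ne g}M_l\Big).$$

At most one bracket is non-zero, and its modulus is at most $M_{(2)}$. Apply the Cauchy–Schwarz inequality and $\|\max_g|\zeta_g|\|_4\le zN^{1/4}$. ∎

**Lemma 7.** *For $n\ge3$ and $\rho=\rho_n$ we have:*

*(a) $\rho<1$, $n\rho^4\le2$ and $n\rho^3\ge1/2$;*

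*(b) $\sum_{i=0}^dw_i^*\ge I(\rho)/32$ for $d\ge d_n$;*

*(c) $b_j\lesssim(n\rho^4/j)^\lambda$ for $j\ge2n\rho^3$.*

*Proof.* Part (a) follows from $(1+\rho)^{-1}\le I(\rho)\le2/\rho$.

For (b), put $y_l=\rho+b_{2^l}$, so that $I(\rho)\le2\sum_{l\ge0}2^{-l}/y_l$. The integers $i(l)=\lceil\log_2(2^l/y_l)\rceil$ are non-negative and strictly increasing. Since $x(2^{i(l)})\le2y_l$, we have $w^*_{i(l)}\ge2^{-l}/(8y_l)$. If $i(l)>d$, then $2^l>2^d\rho$. Therefore

$$I(\rho)\le16\sum_{i\le d}w_i^*+4\cdot2^{-d}\rho^{-2}.$$

For $d\ge d_n$ the last term is at most $I(\rho)/2$.

For (c), suppose $b_j>0$. By (2) and $\lambda<1$,

$$\frac1{n\rho^4}\le\sum_{k\le j}\frac1{k^2b_k}+\frac1{j\rho}\le\frac C{j^\lambda b_j}+\frac1{2n\rho^4}.$$

Thus $b_j\lesssim n\rho^4j^{-\lambda}$, and (a) gives the claim. ∎

### 6.2. Precision of the multiscale minimum

**Proposition 8.** *Let $d_0$ be large enough, $d_n\le d\le\log_2n$, and $w_i\asymp w_i^*$ for $i\le d$. For large $n$ there is a real number $c$ such that, for $\rho_n^2\le h\le1$,*

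$$\mathbb E\,\phi_h\big(T_{d,w}(\epsilon)-c\big)\lesssim(\rho_n^2/h)^\mu.\tag{9}$$

*Proof.* Rescaling the weights does not change (6), so we may assume $w_i\le w_i^*$. Fix $\lambda'\in(\mu,\lambda)$ and put

$$\bar b_d=b_{\lfloor2^{d-4\sqrt d}\rfloor},\qquad q_d=2^{13\sqrt d}\big(\bar b_d+2^{-2\lambda'd}\big).$$

Set $q_d=0$ for $d<d_0$. By (2), we have $q_d\le2^{-\lambda'd}$ for all $d$ if $d_0$ is large.

We show by induction over all $d$ that, on an extension of the probability space, there are a number $c_d$ and a centred variable $\xi_d$ with

$$\mathbb P\big(S_d(\epsilon)\ne c_d+2^{-d/2}\xi_d\big)\le q_d,\qquad\|\xi_d\|_p^2\le C_*\bar w_d.\tag{10}$$

For $d<d_0$ take $c_d=\xi_d=0$. Now let $d\ge d_0$ and write

$$v_d=\|\xi_d\|_2,\qquad z_d=\|\xi_d\|_p,\qquad \Delta=\sum_{d'<i\le d}w_i,\qquad \gamma_d=2^{-\sqrt d/8}.$$

The implicit constants in Steps 1–3 depend on neither $d_0$ nor $C_*$.

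**Step 1: Decoupling.** There are $m=2^{d-d''}\le2^{3\sqrt d}$ cells of level $d''$, with gaps of length at least $2^{d-4\sqrt d}$. By Berbee's lemma, we replace the errors on these cells by independent copies, at the cost of an event of probability at most $m\bar b_d$. By the induction hypothesis, we attach a copy $\xi^{(g)}$ of $\xi_{d''}$ to the $g$-th cell, independently across cells. The probability that the identity in (10) fails on two or more cells is at most $m^22^{-2\lambda'd''}$.

For $d'\le i\le d$, write $x_i=x(2^i)$. Let $M_{i,G}$ be the minimum over the $i$-cell $G$, capped at $8d^2x_i/\eta$. By Lemma 5, the decoupled minimum exceeds $8\nu x_i/\eta$ with probability at most $(2/3)^\nu+(m+3)\bar b_d$, for all $\nu\le d^2$. Since $d^{2p}m\bar b_d\le1$, this gives

$$\|M_{i,G}\|_p\lesssim x_i.\tag{11}$$

For the original errors, the probability that some cap is active is at most $m\big((2/3)^{d^2}+3\bar b_d\big)$. The three exceptional events together have probability at most $q_d$.

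**Step 2: The new minima.** Put $\zeta_{i,G}=(M_{i,G}-\mathbb EM_{i,G})/x_i$ and $a_i=2^{i/2}w_ix_i\le\sqrt{w_i}$. Define

$$L_i=a_i2^{-(d-i)/2}\sum_G\zeta_{i,G},\qquad L=\sum_{d'<i\le d}L_i,\qquad L_\circ=m^{-1/2}\sum_g\xi^{(g)}.$$

Outside the exceptional events, $L$ equals $2^{d/2}\sum_{d'<i\le d}w_i\bar M_i$ up to an additive constant.

For $i<l$, apply Lemma 6 within each $l$-cell to its $2^{l-i}$ subcells, with their minima capped at the level-$l$ cap. The second smallest of these minima is at most the larger of the capped minima over the two halves of the cell. By (11), its $L^2$-norm is $\lesssim x_{l-1}\le2x_l$. The same argument applies to the subcells of level $d''$ with the variables $\xi^{(g)}$. Since different $l$-cells are independent, we obtain

$$|\mathbb EL_iL_l|\lesssim a_ia_l2^{-(l-i)/4},\qquad|\mathbb EL_\circ L_l|\lesssim z_{d''}a_l2^{-(l-d'')/4}.$$

Summation gives

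$$\|L\|_2^2\lesssim\Delta,\qquad|\mathbb EL_\circ L|\lesssim\gamma_dz_{d''}\sqrt\Delta.\tag{12}$$

The small factor $\gamma_d$ comes from the skipped scales between $d''$ and $d'$.

We also claim that $\|L\|_p\lesssim\sqrt\Delta$. For $d'\le l\le d$, let

$$B_l=\sum_{d'<i\le l}a_i2^{-(l-i)/2}\sum_{G\subset\mathcal A_l}\zeta_{i,G}.$$

Then $B_{d'}=0$ and $B_d=L$, and $\|B_l\|_2\lesssim\sqrt\Delta$ as in (12). By (7) and (11), each term of the outer sum has $L^p$-norm $\lesssim\sqrt\Delta$. Choose a fixed integer $s$ with $C_p2^{-s/4}\le1/2$. The variable $B_{l+s}$ is a normalized sum of $2^s$ independent copies of $B_l$, plus $s$ such terms. Hence (7) yields

$$\|B_{l+s}\|_p\le\tfrac12\|B_l\|_p+C\sqrt\Delta,$$

and the claim follows by iteration.

**Step 3: The trimmed mean.** Consider a list which agrees with $(\xi^{(g)})$ except possibly at one position $g_0$. Its trimmed sum lies between

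$$\sum_{g\ne g_0}\xi^{(g)}-\max_{g\ne g_0}\xi^{(g)}\qquad\text{and}\qquad\sum_{g\ne g_0}\xi^{(g)}-\min_{g\ne g_0}\xi^{(g)}.$$

Outside the exceptional events, $2^{d/2}S_d$ therefore equals $L_\circ+L+R$ up to an additive constant, where $|R|\lesssim m^{-1/2}\max_g|\xi^{(g)}|$. Set $R=0$ on the exceptional events. Then $\|R\|_p\lesssim m^{1/p-1/2}z_{d''}\le\gamma_dz_{d''}$.

The variable $\xi_d=L_\circ+L+R-\mathbb ER$ satisfies the first part of (10). From (7), (12) and the bounds on $L$ and $R$,

$$v_d^2\le v_{d''}^2+C(\Delta+\gamma_dz_{d''}^2),\qquad z_d^2\le C(v_{d''}^2+\Delta+\gamma_dz_{d''}^2).$$

Iterate the first inequality and insert the result in the second. With the induction hypothesis, this gives

$$z_d^2\le C'\bar w_d\Big(1+C_*\sum_{l\ge d_0}\gamma_l\Big).$$

Choose $C_*=2C'$, and $d_0$ so large that $C_*\sum_{l\ge d_0}\gamma_l\le1$. This proves (10).

**Step 4: Conclusion.** Steps 1 and 3, applied to the $d'$-cells and without new minima, give the analogue of (10) for the second term in the numerator of (6), with $\bar w_{d'}$ in place of $\bar w_d$. Since $w^*_{i+1}\ge w_i^*/2$, Lemma 7(b) shows that

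$$\bar w_d+\bar w_{d'}\ge\sum_{d_0\le i\le d}w_i\gtrsim\sum_{i\le d}w_i^*\gtrsim(n\rho_n^4)^{-1}.$$

Thus $2^d(\bar w_d+\bar w_{d'})\gtrsim\rho_n^{-2}$, and for a suitable $c$

$$\mathbb E\,\phi_h(T_{d,w}(\epsilon)-c)\lesssim(\rho_n^2/h)^{p/2}+h^{-\mu}q_d.$$

By Lemma 7(a) and (c), we have $2^{-d}\le\rho_n$ and $\bar b_d\le\rho_n^{2\lambda}n^{o(1)}$. Hence $q_d\le\rho_n^{2\lambda'}n^{o(1)}\le\rho_n^{2\mu}$ for large $n$, which proves (9). ∎

For the first claim of Remark 1, let $\ell=\min\{k:b_k\le\rho_n\}$. If (2) holds with an exponent larger than one, splitting the series at $\ell$ gives $I(\rho_n)\lesssim1/(\ell\rho_n)$. Hence $\ell\lesssim n\rho_n^3$ and $x(2^{d_n+1})\lesssim\rho_n$. Lemma 5 with $\nu\le\log^2n$ and Lemma 7(c) then give (9) for the ordinary minimum.

### 6.3. Upper bound and central limit theorems

Let $\Delta_j=X^c_{jh}-X^c_{(j-1)h}$ and $Z_j^0=\Delta_j(\Delta_j+2\Delta_{j-1})$.

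**Proposition 9.** *Let $T$ be a location statistic on $k\le nh/2$ observations, with $h$ small and $b_k\lesssim h^\mu$. Suppose that, for some real $c$,*

$$\mathbb E\,\phi_h(T(\epsilon)-c)\le\omega^p,\qquad\sqrt{k/(nh)}\le\omega\lesssim1.$$

*Then, for every set $\mathcal J$ of $K$ consecutive indices in $\{3,\dots,\lfloor1/h\rfloor\}$,*

$$\frac1{Kh}\,\mathbb E\Big|\sum_{j\in\mathcal J}(Z_j-Z_j^0)\Big|\lesssim\omega\big(K^{-1/2}+h^{\alpha\wedge1/2}\big)+h^{\mu(1-2/p)}.\tag{13}$$

*The same bound holds if $T$ is selected $\mathcal F_{(\min\mathcal J-3)h}$-measurably from finitely many such statistics.*

*Proof.* **Step 1: Coupling.** Let $\chi^{(j)}=(\chi_i)_{jnh-k<i\le jnh}$. It determines the error vector $\epsilon^{(j)}$ and the vector $B^{(j)}=(W_{i/n}-W_{jh})_i$ on this window. Add an independent uniform variable to the filtration at each time $jh$. Berbee's lemma gives an $\mathcal F_{jh}$-measurable copy $\chi^{*(j)}$ which is independent of $\mathcal F_{(j-1)h}$ and differs from $\chi^{(j)}$ with probability at most $b_k$. Define

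$$G_j=\{|T(\epsilon^{*(j)})-c|\le u\},\qquad\Omega_j=G_j\cap\{\chi^{*(j)}=\chi^{(j)}\}.$$

By Markov's inequality, $\mathbb P(\Omega_j^c)\lesssim h^\mu$. Set

$$e_j^*=\Big(T\big(\sigma_{(j-1)h}B^{*(j)}+\epsilon^{*(j)}\big)-c\Big)\mathbf 1_{G_j}.$$

On $\Omega_j$ let $e_j=T\big((X^c_{i/n}-X^c_{jh}+\epsilon_i)_i\big)-c$, and off $\Omega_j$ let $e_j=e_j^*$. By (3), Assumption 1 and the Burkholder–Davis–Gundy inequality,

$$\|e_j\|_p\lesssim\omega\sqrt h,\qquad\|e_j-e_j^*\|_2\lesssim\omega h^{1/2+(\alpha\wedge1/2)}.$$

Moreover, $\mathbb E[e_j^*\mid\mathcal F_{(j-1)h}]=g_T(\sigma_{(j-1)h})$ for a function $g_T$ which does not depend on $j$. By (3), its supremum and its Lipschitz constant on $[0,C_X]$ are $\lesssim\omega\sqrt h$. Consequently,

$$\big\|\mathbb E[e_i\mid\mathcal F_{(i-1)h}]-g_T(\sigma_{(j-2)h})\big\|_2\lesssim\omega h^{1/2+(\alpha\wedge1/2)},\qquad i\in\{j-1,j\}.\tag{14}$$

These statements remain true for a selected $T$, with its own $c$, because every copy used is independent of the selection.

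**Step 2: Jumps and clipping.** Put $D_j'=\Delta_j+e_j-e_{j-1}$. On $\Omega_j\cap\Omega_{j-1}$, inequality (3) bounds $|D_j-D_j'|$ by the sum of the absolute jumps in $((j-2)h,jh]$. Hence

$$\mathbb E|\bar D_j-\bar D_j'|\lesssim uh^\mu+hu^{1-r}\lesssim uh^\mu.\tag{15}$$

Replacing $\bar D$ by $\bar D'$ in $Z_j$ thus costs $O(u^2h^\mu)$ in $L^1$. Since $\|D_j'\|_p\lesssim\sqrt h$, removing the clipping costs $O(h^{p/2}u^{2-p})=O(u^2h^\mu)$. These costs give the last term of (13).

**Step 3: Cancellation.** Direct expansion shows that

$$D_j'(D_j'+2D_{j-1}')-Z_j^0=R_j-R_{j-1}+2V_j,$$

where

$$R_j=e_j^2+2\Delta_je_j,\qquad V_j=\Delta_{j-1}e_j-\Delta_je_{j-2}-e_{j-2}(e_j-e_{j-1}).$$

Both $R_j$ and $V_j$ have $L^2$-norm $\lesssim\omega h$, and the terms $R_j-R_{j-1}$ telescope. The variables $V_j-\mathbb E[V_j\mid\mathcal F_{(j-2)h}]$ are martingale differences along even $j$ and along odd $j$. Their sum over $\mathcal J$ therefore has $L^2$-norm $\lesssim\omega h\sqrt K$. Finally, (14) and $|\mathbb E[\Delta_i\mid\mathcal F_{(i-1)h}]|\lesssim h$ give

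$$\mathbb E\big|\mathbb E[V_j\mid\mathcal F_{(j-2)h}]\big|\lesssim\omega h^{1+(\alpha\wedge1/2)}.$$

Adding these bounds proves (13). ∎

**Proof of Theorem 1(a).** For $t\in((j-1)h,jh]$ and $3\le j\le1/h$, put $H_t=h^{-1/2}(X^c_t-X^c_{(j-2)h})$. Put $H_t=0$ otherwise. By Itô's formula,

$$Z_j^0-\int_{(j-1)h}^{jh}\sigma_t^2\,dt=2\sqrt h\int_{(j-1)h}^{jh}H_t\,dX^c_t.\tag{16}$$

The process $H$ is bounded in $L^4$, so the sum of (16) over $K$ blocks has $L^1$-norm $\lesssim h\sqrt K+Kh^{3/2}$. By Proposition 8 and Lemma 7(c), Proposition 9 applies with $\omega\asymp1$.

In case (I), the risk is therefore $\lesssim\sqrt h$, by (4). In case (S), it is $\lesssim K^{-1/2}+(Kh)^\alpha+h^{\alpha\wedge1/2}\lesssim h^\kappa$. Since $h\asymp\rho_n^2$, the claim follows. ∎

**Proof of Theorem 3.** Now Proposition 9 applies with $\omega\to0$, so it suffices to prove both limit theorems with $Z_j^0$ in place of $Z_j$.

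On each block, replace $X^c$ in $H$ by $\sigma_{(j-2)h}W$. Sum over even and odd $j$ separately, using martingale differences. This gives, for every $t$ and in probability,

$$\int_0^tH_s\,ds\to0,\qquad\int_0^tH_s^2\,ds\to\frac32\int_0^t\sigma_s^2\,ds.$$

Since $\int_0^1H_s^4\,ds$ is bounded in probability, approximation by step processes allows us to insert any bounded measurable process as a factor in these integrals. The drift part of (16) is thus negligible. The martingale $2\int H\sigma\,dW$ has quadratic variation converging to $6\int\sigma^4\,ds$ and covariation with $W$ converging to zero. For stochastic integrals with respect to $W$, these two properties imply stable convergence to the centred mixed normal law with that variance [13, Theorem IX.7.3].

By (15) and $\|D_j'\|_p\lesssim\sqrt h$, we have $\mathbb E|\bar D_j^4-D_j'^4|\lesssim u^4h^\mu=o(h^2)$. Also $\|D_j'-\Delta_j\|_4=o(\sqrt h)$. The quarticity statement follows from the law of large numbers for $(3h)^{-1}\sum_j\Delta_j^4$.

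For the spot estimator, let $t_n=\tau-(K+2)h$. Replace $\Delta_j$ by $\sigma_{t_n}\sqrt h\,N_j$, where the $N_j$ are the standardized block increments of $W$. The normalized error of this replacement is $\lesssim\sqrt K((Kh)^\alpha+\sqrt h)\to0$ in $L^1$. It remains to consider

$$\sigma_{t_n}^2K^{-1/2}\sum_j(N_j^2-1+2N_jN_{j-1}).$$

The summands are stationary, 1-dependent martingale differences with variance $6$, so the normalized sum converges to $\mathcal N(0,6)$. For every $s>0$, it is eventually independent of the increments of $W$ outside $[\tau-s,\tau]$. These increments generate $\sigma(W)$ as $s\downarrow0$. The sum is $\sigma(W)$-measurable, so the convergence is stable with a limit independent of $\mathcal F^X$. Finally, $\sigma_{t_n}\to\sigma_\tau$ in probability. ∎

### 6.4. Proof of the lower bound in Theorem 1(b)

Write $\rho=\rho_n$ and, in this subsection, $h=\rho^2$.

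**Step 1: The noise.** For $y>0$, let

$$\ell(y)=\min\{k\ge1:b_k\le20y\},$$

and let $\Lambda(dy)=5\,dy/(1-y)$ on $(0,1)$. Take a Poisson process of *marks* $(z,y)\in\mathbb Z\times(0,1)$ with intensity $\Lambda(dy)/\ell(y)$ at each $z$. A mark has *scale* $y$ and is *active* at the indices $z,\dots,z+\ell(y)-1$. Cut its active period into consecutive *pieces* of length $m(y)\le\ell(y)$, the last one possibly shorter. The function $m$ is chosen in Step 2.

Attach an independent Gamma$(3)$ variable to each piece, and another such variable $V_i$ to each index $i$. At index $i$, let $y_i$ be the smallest scale of an active mark. Let $U_i$ be the variable of that mark's piece containing $i$, and set

$$\epsilon_i=y_i(U_i+V_i).$$

This process is stationary. The active scales at $i$ form a Poisson process with intensity $\Lambda$, so $\mathbb P(y_i>y)=(1-y)^5$. Thus $\epsilon_i$ is a product of independent Beta$(1,5)$ and Gamma$(6)$ variables, and is standard exponential.

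If $\xi'$ is independent of $\mathcal G$, then $\beta(\mathcal G,\xi)\le2\mathbb P(\xi\ne\xi')$. Recompute $(\epsilon_j)_{j\ge i+k}$ using only marks with $z>i$. The result is independent of the errors up to index $i$. It differs from the original only if a mark with $\ell(y)>k$ is active at $i+k$. The mixing coefficient is therefore at most

$$2\Lambda\{\ell>k\}=2\Lambda\big((0,b_k/20)\big)\le b_k.$$

With the noise independent of $W$, Assumptions 2 and 3 hold.

**Step 2: Hypotheses and revealed times.** Since $1/\ell(y)\le\sum_kk^{-2}\mathbf 1\{b_k\le20y\}$, we have

$$\frac1{y\,\ell(y)}\le\int_y^\infty\frac{ds}{s^2\ell(s)}\le21\,I(y).\tag{17}$$

The function $y/\ell(y)$ is increasing. Let $y_0=\sup\{y:y/\ell(y)\le1/(nh)\}$. By (1) and (17), $\rho/21\le y_0\le1/20$ for large $n$. Write $v=ny^2$. For $y>y_0$ take $m(y)=\ell(y)$. For $y\le y_0$ take

$$m(y)=\ell(y)\wedge\lceil v^{1/3}\rceil,\qquad q(y)=\lceil v^{2/3}\rceil.$$

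We compare the processes $X=\int_0^\cdot\sigma^{(\iota)}dW$, $\iota=0,1$, with $\sigma^{(0)}=1$ and $\sigma^{(1)}=1+\vartheta\psi$. Here $0<\vartheta\le1$ and $0\le\psi\le1$, and $\psi$ vanishes outside an interval $B\subset[0,1]$ of length $|B|\ge h$.

The set $\mathcal K$ of *knots* consists of an equidistant grid of $\lceil|B|/h\rceil+1$ points in $B$, including its endpoints, and of the following further points. For each mark with $y\le y_0$, we add the times $i/n\in B$ for which $i\in\{z,z+q(y),z+2q(y),\dots\}$ lies in its active period. We reveal the marks and the values of $X$ at the knots, but not the Gamma variables. This can only increase the total variation distance $\mathrm{TV}$ between the hypotheses.

**Step 3: Coupling between knots.** Condition on the marks. The increments of $X$ between knots are independent and normal, with variance ratio $1+O(\vartheta)$ under the two hypotheses. The squared Hellinger distance between the laws of the knot values is therefore $\lesssim\vartheta^2|\mathcal K|$.

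Draw the knot values under hypothesis $0$. For adjacent knots $s_0<s_1$ and an independent Brownian motion $W'$, put

$$N_t^\iota=\int_{s_0}^t\sigma^{(\iota)}dW',\qquad Q_\iota(t)=\int_{s_0}^t(\sigma^{(\iota)})^2ds,$$

$$X_t^\iota=X_{s_0}+N_t^\iota+\frac{Q_\iota(t)}{Q_\iota(s_1)}\big(X_{s_1}-X_{s_0}-N^\iota_{s_1}\big).$$

This is the conditional law of the path under hypothesis $\iota$, given the knot values. Outside $B$, use the same path for both hypotheses.

The difference $G=X^1-X^0$ vanishes at the knots and outside $B$, and we extend it by zero to $\mathbb R$. The increments over $[s,t]$ of the two ratios $Q_\iota(\cdot)/Q_\iota(s_1)$ differ by $O(\vartheta(t-s)/(s_1-s_0))$. It follows that

$$\mathbb E[(G_t-G_s)^2\mid\text{marks}]\lesssim\vartheta^2|t-s|\tag{18}$$

within each knot interval. Since $G$ vanishes at the knots, (18) holds for all $s,t$.

We absorb $G$ into the noise. Consider a piece of scale $y$ with first index $i_0$. Shift its Gamma variable by $G_{i_0/n}/y$. For each observation $i$ determined by this piece, shift $V_i$ by $(G_{i/n}-G_{i_0/n})/y$. This turns $\epsilon_i$ into $\epsilon_i+G_{i/n}$.

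The square root of the Gamma$(3)$ density has a square-integrable weak derivative on $\mathbb R$. A shift by $a$ therefore has squared Hellinger distance $\lesssim a^2$. Using subadditivity of the squared Hellinger distance, convexity of total variation and Jensen's inequality, we obtain

$$\mathrm{TV}^2\lesssim\vartheta^2\,\mathbb E|\mathcal K|+\mathbb E\sum_{\text{pieces}}y^{-2}\Big(G_{i_0/n}^2+\sum_{i\in\text{piece}}(G_{i/n}-G_{i_0/n})^2\Big).\tag{19}$$

The sum is over the pieces which determine some observation.

**Step 4: Counting.** Pieces with $y>1/2$ have length one, and at most one of them is used at each index. By (18), they contribute $\lesssim\vartheta^2|B|nh$. For $y\le1/2$ we sum over all pieces and use $\Lambda(dy)\le10\,dy$. At a given index:

- pieces start with intensity $\lesssim dy/m(y)$;
- pieces cover the index with intensity $\lesssim dy$;
- marks with $y\le y_0$ place a knot with intensity $\lesssim(1/\ell(y)+1/q(y))\,dy$.

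A term in (19) vanishes unless $i_0/n$ or $i/n$ lies in $B$. If $i_0/n\in B$, its distance to a knot is at most $h$, and at most $(q(y)-1)/n$ when $y\le y_0$. Also $i-i_0\le m(y)-1$. Hence (18) gives $\mathrm{TV}^2\lesssim\vartheta^2|B|\,\mathcal T$, with

$$\mathcal T=\frac1h+nh+\int_{y_0}^{1/2}\Big(\frac{nh}{y^2\ell}+\frac\ell{y^2}\Big)dy+n\int_0^{y_0}\Big(\frac1\ell+\frac1q+\frac{q-1}{vm}+\frac{m-1}v\Big)dy.$$

By the choice of $m$ and $q$, the last integrand is $\lesssim1/\ell+(1\wedge v^{-2/3})$, and

$$n\int_0^\infty(1\wedge v^{-2/3})\,dy=4\sqrt n.$$

Monotonicity of $\ell$, the definition of $y_0$ and (17) give

$$n\int_0^{y_0}\frac{dy}\ell\le\frac1h,\qquad\int_{y_0}^{1/2}\frac\ell{y^2}\,dy\le nh,\qquad nh\int_{y_0}^{1/2}\frac{dy}{y^2\ell}\lesssim nh\,I(\rho)=\frac1h.$$

Since $nh^2\le2$, both $nh$ and $\sqrt n$ are $\lesssim1/h$. Therefore

$$\mathrm{TV}^2\lesssim\vartheta^2|B|/\rho^2.\tag{20}$$

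**Step 5: Conclusion.** In case (I), take $B=[0,1]$, $\psi=1$ and $\vartheta=c\rho$. In case (S), let $s=\rho^{2/(2\alpha+1)}$ and take

$$\psi(t)=(1-|t-\tau|/s)_+,\qquad B=[\tau-s,\tau+s]\cap[0,1],\qquad\vartheta=cs^\alpha.$$

In both cases $\vartheta=c\rho^{2\kappa}$. For small $c$, Assumption 1 holds and (20) gives $\mathrm{TV}\le1/3$. The two values of $\theta$ differ by at least $2\vartheta$. Every estimator thus errs by at least $\vartheta$ with probability at least $(1-\mathrm{TV})/2\ge1/3$ under one of the hypotheses. ∎

For the second claim of Remark 1, take $m=\ell$ at all scales, so that the noise law does not depend on $n$. For $y\le y_0$, use $q=\lceil\sqrt v\,\rceil$ and absorb the entire shift in the $V_i$. The last integrand in $\mathcal T$ becomes $1/\ell+1/q+(q-1)/v$, and we get $\mathcal T\lesssim1/h+\sqrt n\log n$. Thus (20) persists if $\rho_n^2\sqrt n\log n=O(1)$.

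### 6.5. Proof of Theorem 4

Let $l^*$ be the smallest $l$ with $d^{(l)}\le d_n$. By Lemma 7(a), $d_n\le d^{(0)}$ and $l^*<\bar l$ for large $n$. We first consider only depths $d^{(l^*+1)}\le d\le d^{(0)}$. For these, $h=h_d$ satisfies $\rho_n^2n^{-2\delta}\lesssim h\lesssim n^{-1/2}$. With $k=2^{d+1}$, Lemma 7(c) gives

$$b_k\lesssim(hn^{4\delta})^\lambda\lesssim h^\mu n^{-\delta}.\tag{21}$$

**Step 1: The acceptance rule.** Let $\Theta=\mathbb E\,\phi_h(T(\epsilon)-T(\epsilon'))$, where $\epsilon'$ is an independent copy of the error vector. By Fubini's theorem and subadditivity of $\phi_h^{1/p}$,

$$\inf_c\mathbb E\,\phi_h(T(\epsilon)-c)\le\Theta\le2^{p+1}\inf_c\mathbb E\,\phi_h(T(\epsilon)-c).\tag{22}$$

The copies $\epsilon^{*(j)}$ from the proof of Proposition 9 are i.i.d. Define $\hat\Theta^*$ like $\hat\Theta$, with $T(\epsilon^{*(j)})-T(\epsilon^{*(j-1)})$ in place of $D_j$. It has mean $\Theta$ and variance $\lesssim\Theta h^{1-\mu}n^\delta\lesssim\Theta n^{-9\delta}$. There are $O(n^{\delta/4}\log n)$ pairs $(d,w)$. By Chebyshev's inequality, with probability tending to one, $|\hat\Theta^*-\Theta|\le(1+\Theta)/2$ for all of them.

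Let $O_j$ be the oscillation of $X$ on $[(j-2)h,jh]$. Let $\Upsilon_d$ be the mean, over the same $j$, of

$$\phi_h(O_j)+h^{-\mu}\mathbf 1\{\text{the coupling fails in block }j\text{ or }j-1\}.$$

By (3), $\hat\Theta\le2^p(\hat\Theta^*+\Upsilon_d)$ and $\hat\Theta^*\le2^p(\hat\Theta+\Upsilon_d)$.

The contribution of $X^c$ to $\phi_h(O_j)$ has bounded conditional mean given $\mathcal F_{(j-2)h}$ and bounded variance. Its average therefore exceeds a constant with probability $O(hn^\delta)$. The jump contribution has expectation $\lesssim h^{1-\mu-r/2}\lesssim n^{-\delta}$. The coupling term has expectation $\lesssim n^{-\delta}$ by (21). Hence $\max_d\Upsilon_d\lesssim1$ with probability tending to one.

It follows that $1+\hat\Theta\asymp1+\Theta$ for all pairs, on an event $E_n$ whose probability tends to one uniformly. By Proposition 8 and (22), we can choose constants $L_0$ and then $L_1$ such that on $E_n$:

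- at every depth $d\in[d_n,d^{(0)}]$ some pair is accepted;
- every accepted pair is *valid*, meaning that $\mathbb E\,\phi_h(T(\epsilon)-c)\le L_1$ for some $c$.

**Step 2: The selected estimators.** Fix $l\le l^*+1$. On $E_n$, the selected pair is valid and its depth is at most $d^{(l)}\vee d_n$. The selection is $\mathcal F_{n^{-\delta}}$-measurable.

Fix a depth $d$ which has a valid pair. Let $T$ be the selected statistic if it is valid and has depth $d$, and a fixed valid statistic of depth $d$ otherwise. By (21), Proposition 9 applies to this $T$ on the blocks with $(j-3)h\ge n^{-\delta}$. In case (S), only these blocks are used for large $n$. In case (I), we treat the earlier blocks by summing (13) over all valid $w$. Their contribution is $\lesssim|\mathcal W_n|\,n^{-\delta/2}\sqrt h\le\sqrt h$.

Together with (16), this bounds the risk at depth $d$ by a constant times $h_d^\kappa$. Summing the geometric series over $d\le d^{(l)}\vee d_n$ yields

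$$\mathbb E\big[|\hat\theta_l-\theta|\mathbf 1_{E_n}\big]\lesssim h^\kappa_{d^{(l)}\vee d_n},\qquad l\le l^*+1.\tag{23}$$

**Step 3: The projections.** For $l<l^*$, (23) gives $|\hat\theta_{l+1}-\hat\theta_l|=O_{\mathbb P}(h^\kappa_{d^{(l)}})$. Hence $\tilde\theta_{l^*}=\hat\theta_{l^*}$ with probability tending to one. In that event, $\tilde\theta_{l^*+1}$ lies between $\hat\theta_{l^*}$ and $\hat\theta_{l^*+1}$. By (23), both are within $O_{\mathbb P}(\rho_n^{2\kappa})$ of $\theta$. All later steps together move the estimate by at most

$$\bar l\,h^\kappa_{d^{(l^*+1)}}\log n\lesssim\rho_n^{2\kappa}\,n^{-\delta\kappa}\log n=o(\rho_n^{2\kappa}).$$

Every bound is uniform in $b\in\mathcal B$ and over $\mathcal P_n(b)$, which proves the theorem. ∎
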